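\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{Sketch-size requirements for distance and phylogeny estimation under the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many alignment-free methods replace each sequence by a short summary, or sketch. We ask how many bits a sketch needs, however it is computed. For every stationary reversible Markov model of evolution, we show that estimating a distance to relative precision $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ bits, even if the second sequence is seen in full. We then consider the stationary TKF91 model in the limit of infinite expected length, with the sequence lengths given for free. For $\varepsilon\le 1/4$, we show that $\Theta(\varepsilon^{-2}e^{2(\mu+\nu)t})$ bits are necessary and sufficient to tell distance $t$ from $t+\varepsilon\min\{t,1\}$. Here $\mu$ is the deletion rate and $\nu$ is the spectral gap of an arbitrary reversible substitution model. Finally, in the same limit, we treat two symmetric states on complete binary trees with $n$ leaves and a known common edge length $g$. Recovering the topology takes $\Theta(\log n)$ bits per taxon if $g<g^*=\log 2/(2(\mu+\nu))$, and $n^{2(g/g^*-1)}$ bits per taxon, up to logarithmic factors, if $g>g^*$.
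\end{abstract}

\section{Introduction}

A phylogeny is usually inferred from a multiple sequence alignment. Alignment-free methods avoid that step. Many of them compute a summary of each sequence separately, such as a vector of $k$-mer counts or a MinHash sketch~\cite{Mash}, and estimate distances and trees from the summaries. Their accuracy is then limited by what the summaries retain.

So far this limit has been studied one statistic at a time. Under the TKF91 model of insertions, deletions and substitutions~\cite{TKF}, Thatte~\cite{Thatte} showed that the distribution of the sequence lengths identifies the tree. Fan, Legried and Roch~\cite{FLR20} proved that one sample of the lengths nevertheless gives no consistent distance estimate as the expected length grows. They later proved an analogous result for tree estimation from $k$-mer counts, with $k$ fixed, under a two-state model without indels~\cite{FLR22}. In the other direction, Daskalakis and Roch~\cite{DR} obtained consistency from letter counts in many blocks. Ganesh and Zhang~\cite{GZ} used such counts to reconstruct trees from sequences of polylogarithmic length when edges are shorter than the Kesten--Stigum bound.

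The proofs in~\cite{FLR20,FLR22} rest on central limit theorems for the statistic at hand, so they do not say whether a better designed summary could succeed. We prove lower bounds that hold for all summaries of a given size, together with sketches that match them.

Our first result holds for any stationary reversible model. Let $S$ summarize a sequence $X_0$, and let $I(t)$ be the mutual information between $S$ and a sequence $X_t$ at distance $t$. We show that the power of $(S,X_t)$ to distinguish distances is bounded by the \emph{decrease} of $I$. In particular, relative precision $\varepsilon$ costs $\Omega(\varepsilon^{-2})$ bits. This also accounts for the theorem of~\cite{FLR20}. The length carries an unbounded amount of information, but it loses only a bounded amount between two positive times.

Our other results concern the TKF91 model in the long-sequence limit of~\cite{Thatte,FLR20}, with the lengths given for free. For any finite alphabet and reversible substitution model, we determine up to a constant factor the number of bits needed to separate two nearby distances. It grows exponentially with the distance. For two symmetric states and complete binary trees with equal edge lengths, we determine the number of bits per taxon needed to recover the tree. It is logarithmic below the Kesten--Stigum bound and polynomial above it, and we find the exponent. Thus the phase transition in sequence length found by Mossel~\cite{Mossel} cannot be avoided by compressing very long sequences.

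The closest earlier work on the size of summaries is that of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. They showed that estimating the correlation of i.i.d.\ pairs of unbiased bits or Gaussians to precision $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ bits of communication. Their result covers the symmetric two-state model without indels, where it also allows interaction and gives a sharp constant. Its proof tensorizes over sites, a structure that indels destroy. Sketches have also been studied for worst-case edit distance~\cite{JNW} and for read overlaps~\cite{SK}, which are different estimation problems. Our general bound comes from applying two inequalities of stochastic thermodynamics, due to Shiraishi and Saito~\cite{SS} and to Koyuk and Seifert~\cite{KS} (see also~\cite{LGU}), to the law of a sequence given its summary. The TKF91 results need in addition contraction estimates for indels, which we derive from hypercontractivity.

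\bigskip

{\bf Organization.} Section~\ref{sec:defs} defines the model and the sketches. Section~\ref{sec:results} states the three theorems and outlines the argument. The proofs are in Section~\ref{sec:proof}.

\section{Basic definitions}
\label{sec:defs}

Let $\cA$ be a finite alphabet with at least two letters. Let $Q$ be an irreducible rate matrix on $\cA$ that is reversible with respect to a probability vector $\pi$. We write $\nu$ for the smallest nonzero eigenvalue of $-Q$, and $\pi_{\min}=\min_a\pi_a$. The \emph{symmetric two-state} case is $|\cA|=2$ and $\pi=(\frac12,\frac12)$.

\begin{definition}[TKF91 model]
Let $0<\lambda<\mu$. A sequence $x\in\cA^M$, $M\ge0$, has $M$ letters and $M+1$ \textbf{gaps}, counting the two ends. The leftmost gap is the immortal link. The following events occur independently.
\begin{itemize}
\item \emph{Substitution:} each letter changes according to $Q$.
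\item \emph{Deletion:} each letter is deleted at rate $\mu$.
\item \emph{Insertion:} each gap receives a new letter, drawn from $\pi$, at rate $\lambda$.
\end{itemize}
\end{definition}

\noindent The process $(X_t)$ is reversible with respect to $\Pi(x)=(1-\lambda/\mu)(\lambda/\mu)^M\prod_i\pi_{x_i}$. Its length $N_t=|X_t|$ is a Markov chain, whose stationary mean tends to infinity as $\lambda\nearrow\mu$. We put
\[
\kappa=\mu+\nu,\qquad \beta=\lambda+\mu+2\nu,
\]
so that $\beta\to2\kappa$ in this limit. On a rooted tree, the root sequence is drawn from $\Pi$ and the process runs down the edges, independently after each branching. By reversibility, two leaves at distance $t$ have the law of $(X_0,X_t)$.

\begin{definition}[Sketch]
A \textbf{summary} is a function from sequences to a countable set. A \textbf{$B$-bit sketch} is a summary with values in $\{0,1\}^B$. A \textbf{randomized} sketch may also depend on a seed that is independent of the sequences and known to all taxa and to the estimator.
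\end{definition}

\noindent Sketches may depend on the model parameters, including $\lambda$, and their computation is unrestricted. We prove lower bounds that are uniform over deterministic $B$-bit sketches. They extend to randomized sketches by conditioning on the seed.

\bigskip

{\bf Setting.} Logarithms are natural. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy. We freely use their standard properties, including the inequalities of Pinsker, Han and Fano~\cite{CT}. If $f$ is a density with respect to a probability measure, then $\Ent f=\E[f\log f]$, with the expectation taken under that measure. Recall that
\begin{equation}\label{eq:var}
\E[f\varphi]\le\Ent f+\log\E e^{\varphi},
\end{equation}
and that any two probability measures satisfy~\cite[Lemma 2.6]{Tsy}
\begin{equation}\label{eq:BH}
1-\|\tau_1-\tau_2\|_{TV}\ge\tfrac12e^{-\KL(\tau_1\|\tau_2)}.
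\end{equation}

\section{Main results}
\label{sec:results}

The first theorem assumes nothing about the mutations except reversibility. Long indels, rearrangements and context-dependent rates are all allowed.

\begin{theorem}[Summaries under reversible models]\label{T:general}
Let $(X_t)$ be a stationary, irreducible, non-explosive, reversible Markov chain on a countable set, and let $S=S(X_0)$ be a summary. Let $\cL_t$ be the law of $(S,X_t)$, and let $I(t)=I(S;X_t)$. If $0\le t_0<t_1<t_2$ and $I(t_0)<\infty$, then
\begin{align}
\|\cL_{t_1}-\cL_{t_2}\|_{TV}&\le1-\tfrac12e^{-[I(t_1)-I(t_2)]},\label{eq:gen1}\\
\|\cL_{t_1}-\cL_{t_2}\|_{TV}&\le\sqrt{\frac{I(t_0)-I(t_2)}8}\;\log\frac{t_2-t_0}{t_1-t_0}.\label{eq:gen2}
\end{align}
\end{theorem}

For a $B$-bit sketch we have $I(0)\le B\log2$. By~\eqref{eq:gen1}, no sketch of bounded size gives consistent distance estimates. By~\eqref{eq:gen2}, telling $t$ from $(1+\varepsilon)t$ with both error probabilities at most $1/4$ requires $B\ge2/\varepsilon^2$.

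Reversibility cannot be dropped. Consider the chain on $\mathbb Z/K\mathbb Z$ that moves from $x$ to $x+1$ at rate $K$. As $K\to\infty$, the state $X_t$ and the first $B$ binary digits of $X_0/K$ determine $t\in(0,1/2)$ to within $O(2^{-B})$.

We now turn to the TKF91 model. For a sketch $F$, let $\cL^F_t$ be the law of $(N_0,F(X_0),X_t)$.

\begin{theorem}[Sketch size for distances]\label{T:distance}
There are constants $c,C>0$, depending only on $\mu$ and $Q$, such that the following hold for every integer $B\ge0$. The suprema are over all $B$-bit sketches.
\begin{enumerate}
\item[(i)] For all $0<t_1<t_2$,
\[
\limsup_{\lambda\nearrow\mu}\,\sup_F\|\cL^F_{t_1}-\cL^F_{t_2}\|_{TV}\le1-\tfrac14\sqrt{t_1/t_2}\,\exp\big(-CBe^{-2\kappa t_1}\big).
\]
\item[(ii)] For all $t>0$ and $0<\varepsilon\le1$, with $t'=t+\varepsilon(t\wedge1)$,
\[
\limsup_{\lambda\nearrow\mu}\,\sup_F\|\cL^F_{t}-\cL^F_{t'}\|_{TV}\le\varepsilon\sqrt{1+CBe^{-2\kappa t}}.
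\]
\item[(iii)] For the same $t$ and $t'$, there is a randomized $B$-bit sketch and a test of $t$ against $t'$ that uses only the sketches of the two sequences. As $\lambda\nearrow\mu$, each of its error probabilities has upper limit at most $\exp(-c\varepsilon^2Be^{-2\kappa t})$.
\end{enumerate}
\end{theorem}

By (ii) and (iii), for all $t>0$ and $\varepsilon\le1/4$, the least $B$ that makes both limiting errors at most $1/4$ is
\[
\Theta\big(\varepsilon^{-2}e^{2(\mu+\nu)t}\big).
\]
This holds whether one sequence or both are sketched. Part (i) with $B=0$ is the theorem of~\cite{FLR20}, with an explicit overlap. For larger $B$, it shows that this overlap persists until the lengths are supplemented by order $e^{2\kappa t_1}$ bits.

For the last result, let $\mathcal T_n$ be the set of rooted complete binary trees with $n=2^h$ labeled leaves and all edges of known length $g$. Each leaf \emph{reports} its length and a randomized $B$-bit sketch, which may differ from leaf to leaf. Let $B^*(n)$ be the least $B$ for which there are sketches and estimators $\widehat T$, based on the reports, with
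\[
\liminf_{\lambda\nearrow\mu}\,\min_{T\in\mathcal T_n}\P_T(\widehat T=T)\ge2/3.
\]

\begin{theorem}[Sketch size for trees]\label{T:tree}
Consider the symmetric two-state TKF91 model, and let $g^*=\log2/(2\kappa)$. There are constants $c,C>0$, depending only on $\mu,\nu,g$, such that for all large $n=2^h$,
\begin{align*}
c\log n&\le B^*(n)\le C\log n&&\text{if }g<g^*,\\
c\,\frac{n^{2(g/g^*-1)}}{\log^3n}&\le B^*(n)\le C\,n^{2(g/g^*-1)}&&\text{if }g>g^*.
\end{align*}
\end{theorem}

We do not know whether the factor $\log^3n$ can be removed. In Theorems~\ref{T:distance} and~\ref{T:tree} the limit $\lambda\nearrow\mu$ is taken first, so we make no claim about how long the sequences must be for the sketches to work.

\bigskip

{\bf Proof idea.} Under the TKF91 model, the information in $(N_0,F(X_0))$ about $X_t$ has two parts. The part due to the length diverges as $\lambda\nearrow\mu$, but it falls by only about $\frac12\log(t_2/t_1)$ between times $t_1$ and $t_2$. The part due to the letters starts at no more than $B$ bits and decays quickly. Roughly, an insertion into $M$ letters removes a fraction $1/(M+1)$ of it, and a deletion from $M$ letters removes a fraction $1/M$. These events have rates $\lambda(M+1)$ and $\mu M$. With substitutions, the total decay rate is $\lambda+\mu+2\nu=\beta$, whatever the length. The proof has the following steps.
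\begin{enumerate}
\item We bound the distinguishability of two times by the information lost.
\item We bound the information lost by the length.
\item We prove the decay of the information in the letters.
\item We combine these bounds, and match them with a sketch made of block sums.
\item On a tree, we show that information shrinks by a factor of about $(2e^{-\beta g})^h$ on the way up from the sketches to the root, and again on the way down. The downward bound uses a decomposition of the sequence into conditionally independent pieces.
\item We conclude that short sketches say little more about the top of the tree than the lengths do, and we give a matching algorithm.
\end{enumerate}

\section{Proofs}
\label{sec:proof}

\noindent{\bf Step 1. Bounding distinguishability by information loss.}
Let $(X_t)$ be as in Theorem~\ref{T:general}, with stationary law $\Pi$ and semigroup $P_t$. By reversibility, an initial density $f$ with respect to $\Pi$ evolves into $f_t=P_tf$. The first inequality below is that of~\cite{SS}. The second is an integrated form of the uncertainty relation for state variables in~\cite{KS}. We prove both, since our jump rates may be unbounded.

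\begin{lemma}\label{L:thermo}
For every bounded density $f$ and all $0<t_1<t_2$,
\begin{align}
\KL(f_{t_1}\Pi\,\|\,f_{t_2}\Pi)&\le\Ent f_{t_1}-\Ent f_{t_2},\label{eq:th1}\\
\tfrac12\|f_{t_1}-f_{t_2}\|_{L^1(\Pi)}&\le\sqrt{\frac{\Ent f-\Ent f_{t_2}}8}\;\log\frac{t_2}{t_1}.\label{eq:th2}
\end{align}
\end{lemma}

\begin{proof}
Put $u=(t_2-t_1)/2$, and consider the two probability measures on pairs
\[
\Pi(x)P_u(x,y)f_{t_1}(x)\qquad\text{and}\qquad\Pi(x)P_u(x,y)f_{t_1+u}(y).
\]
Their relative entropy is $\Ent f_{t_1}-\Ent f_{t_1+u}$, and their first marginals are $f_{t_1}\Pi$ and $f_{t_2}\Pi$. Data processing and the monotonicity of $t\mapsto\Ent f_t$ give~\eqref{eq:th1}.

For~\eqref{eq:th2}, first assume that $\inf f>0$ and that the generator $L$ is bounded. This justifies the differentiations below. Write $c_{xy}=\Pi(x)L(x,y)$ and $\nabla f=f(y)-f(x)$. All sums are over unordered pairs $\{x,y\}$ of distinct states. Fix $0<t\le t_2$ and a function $\varphi$ with $|\varphi|\le1$, and put $\varphi_s=P_{t-s}\varphi$. For every $s\in[0,t]$,
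\[
\langle Lf_t,\varphi\rangle=\langle Lf_s,\varphi_s\rangle=-\sum c_{xy}\nabla f_s\nabla\varphi_s.
\]
Integrating over $s$ and applying Cauchy--Schwarz gives
\[
t^2\langle Lf_t,\varphi\rangle^2\le\int_0^t\sum c_{xy}\frac{(\nabla f_s)^2}{f_s(x)+f_s(y)}\,ds\;\cdot\int_0^t\sum c_{xy}\big(f_s(x)+f_s(y)\big)(\nabla\varphi_s)^2\,ds.
\]
Since $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$, the first integrand is at most $-\frac12\frac d{ds}\Ent f_s$. The second integrand equals
\[
\langle f_s,L(\varphi_s^2)-2\varphi_sL\varphi_s\rangle=\frac d{ds}\langle f_s,\varphi_s^2\rangle,
\]
so its integral is at most $\langle f_t,\varphi^2\rangle\le1$. Taking the supremum over $\varphi$, we obtain
\[
\|Lf_t\|_{L^1(\Pi)}\le\frac1t\sqrt{\frac{\Ent f-\Ent f_{t_2}}2}.
\]
Integration over $[t_1,t_2]$ gives~\eqref{eq:th2}.

In general, apply this case to the density $(1-\delta)f+\delta$ and the bounded reversible generator $L_\delta=(P_\delta-\mathrm{Id})/\delta$. By the spectral theorem, $e^{tL_\delta}\to P_t$ strongly in $L^2(\Pi)$ as $\delta\to0$. The densities involved are uniformly bounded, so both sides of~\eqref{eq:th2} converge.
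\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}]
For each value $a$ of $S$, let $f^a=\mathbf 1\{S=a\}/\P(S=a)$. Then $I(t)=\sum_a\P(S=a)\Ent f^a_t$. The law of $S$ does not depend on $t$, so the relative entropy and the total variation distance between $\cL_{t_1}$ and $\cL_{t_2}$ are also averages over $a$. Averaging~\eqref{eq:th1} and using~\eqref{eq:BH} gives~\eqref{eq:gen1}. For~\eqref{eq:gen2}, apply~\eqref{eq:th2} to $f^a_{t_0}$ at times $t_1-t_0$ and $t_2-t_0$, and use the concavity of the square root.
\end{proof}

\bigskip

\noindent{\bf Step 2. The information lost by the length.}
From now on $(X_t)$ is the TKF91 process. Given $N_0=M$, the length $N_t$ is a sum of independent family sizes, one for each initial letter and one for the immortal link~\cite{TKF}. Put
\[
a=e^{-(\mu-\lambda)t},\qquad b=\frac{\lambda(1-a)}{\mu-\lambda}\le\lambda t.
\]
The family size of the immortal link is geometric with mean $b$. That of a letter has generating function
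\begin{equation}\label{eq:pgf}
G_t(z)=1-\frac{a(1-z)}{1+b(1-z)},
\end{equation}
mean $a$ and variance $\sigma_t^2=a+2ab-a^2$. As $\lambda\nearrow\mu$, we have $a\to1$, $b\to\mu t$ and $\sigma_t^2\to2\mu t$.

\begin{lemma}\label{L:length}
For $0<s\le t$, we have $I(N_0;N_s)-I(N_0;N_t)=H(N_t\mid N_0)-H(N_s\mid N_0)$, and
\[
\limsup_{\lambda\nearrow\mu}\big[H(N_t\mid N_0)-H(N_s\mid N_0)\big]\le\tfrac12+\tfrac12\log(t/s).
\]
\end{lemma}

\begin{proof}
The identity follows from stationarity. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$~\cite{CT}. Hence
\begin{equation}\label{eq:Hup}
H(N_t\mid N_0=M)\le\tfrac12\log\Big(2\pi e\big(M\sigma_t^2+b+b^2+\tfrac1{12}\big)\Big).
\end{equation}
Now take $a,b$ at time $s$, and put $u=|1-e^{i\xi}|^2$. From~\eqref{eq:pgf},
\[
|G_s(e^{i\xi})|^2=1-\frac{\sigma_s^2u}{1+(b+b^2)u}.
\]
Fourier inversion gives
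\[
\max_j\P(N_s=j\mid N_0=M)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-\frac{M\sigma_s^2u}{2(1+(b+b^2)u)}\Big)d\xi=\frac{1+o(1)}{\sqrt{4\pi\mu sM}}
\]
as $M\to\infty$ and $\lambda\nearrow\mu$ jointly. The last step is dominated convergence after the substitution $\xi=y/\sqrt M$, using $4\xi^2/\pi^2\le u\le4$. Thus $H(N_s\mid N_0=M)\ge\frac12\log(4\pi\mu sM)-o(1)$.

Fix $\delta>0$. It follows that for some $M_0$, all $M\ge M_0$ and all $\lambda$ near $\mu$, the difference of the two entropies given $N_0=M$ is at most $\frac12+\frac12\log(t/s)+\delta$. For $M<M_0$, it is bounded above uniformly in $\lambda$ by~\eqref{eq:Hup}. Since $\P(N_0<M_0)\to0$, the claim follows.
\end{proof}

\bigskip

\noindent{\bf Step 3. The decay of information in the letters.}
The length path $\Lambda=(N_s)_{s\le t}$ is independent of $X_0$ given $N_0$. Given $\Lambda$, each upward jump inserts a letter drawn from $\pi$ into a uniform gap, and each downward jump deletes a uniform letter. Between jumps, the letters evolve by $Q$. Each of these operations sends i.i.d.\ $\pi$ letters to i.i.d.\ $\pi$ letters.

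We record their action on densities with respect to $\pi^{\otimes M}$. Substitution for time $s$ is the self-adjoint operator $(e^{sQ})^{\otimes M}$. Insertion is
\[
Jf=\frac1{M+1}\sum_{i=1}^{M+1}f_{(i)},\qquad f_{(i)}(y)=f(y_1,\dots,y_{i-1},y_{i+1},\dots,y_{M+1}).
\]
Deletion from length $M+1$ is the adjoint $J^*$. Let $K_\Lambda$ be the composition of these operators along $\Lambda$. Its adjoint $K_\Lambda^*$ is the operator of the reversed path, and it acts by $K^*_\Lambda\varphi(x)=\E[\varphi(X_t)\mid X_0=x,\Lambda]$. Define $\rho_\Lambda\ge0$ by
\[
\rho_\Lambda^2=e^{-2\nu t}\prod_{\text{jumps }M\to M'\text{ of }\Lambda}\frac{M\wedge M'}{M\vee M'}.
\]
This number does not change when the path is reversed.

We use the Hoeffding decomposition $L^2(\pi^{\otimes M})=\bigoplus_{V\subseteq[M]}\mathcal H_V$. Here $\mathcal H_V$ consists of the functions of the coordinates in $V$ that have mean zero in each of those coordinates. The functions in $\bigoplus_{|V|=j}\mathcal H_V$ have \emph{degree} $j$, and the noise operator $T_r$ multiplies them by $r^j$. We need three known facts.
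\begin{itemize}
\item[(H1)] If $q>2$ and $0\le r\le(q-1)^{-1/2}\pi_{\min}^{1/2-1/q}$, then $\|T_r\varphi\|_q\le\|\varphi\|_2$ \cite[Chapter 10]{OD}.
\item[(H2)] For uniform bits and $0\le r\le1$, we have $\|T_r\varphi\|_2\le\|\varphi\|_{1+r^2}$ \cite[Chapter 9]{OD}.
\item[(H3)] For uniform bits and $0\le r\le1$, every density satisfies $\Ent T_rf\le r^2\Ent f$ \cite{AG}.
\end{itemize}

\begin{lemma}\label{L:contract}
For every path $\Lambda$ and every density $f$,
\[
\Ent K_\Lambda f\le C_\pi\,\rho_\Lambda^2\,\Ent f,
\]
where $C_\pi=2/\pi_{\min}$. In the symmetric two-state case, this holds with $C_\pi=1$.
\end{lemma}

\begin{proof}
By continuity we may assume $f>0$.

\emph{General case.} We start with a variance-drop argument, as in~\cite{ABBN}. If $\varphi$ has degree $j$, then each $\varphi_{(i)}$ has degree $j$ and the same norm. It has no component in $\mathcal H_V$ when $i\in V$. So at most $M+1-j$ of the $\varphi_{(i)}$ contribute to any $\mathcal H_V$, and Cauchy--Schwarz gives
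\[
\|J\varphi\|_2^2\le\Big(1-\frac j{M+1}\Big)\|\varphi\|_2^2\le\Big(\frac M{M+1}\Big)^j\|\varphi\|_2^2.
\]
Since $J$ preserves degrees, so does $J^*$, with the same bound. Substitution for time $s$ preserves degrees and has norm at most $e^{-\nu sj}$ on degree $j$. Hence $K=K_\Lambda$ and $K^*$ preserve degrees and have norm at most $\rho^j$ on degree $j$, where $\rho=\rho_\Lambda$.

If $\rho=0$, then $Kf=1$. If $\rho^2\ge\pi_{\min}$, the claim follows from data processing. Otherwise put $q=1+\pi_{\min}/\rho^2>2$. We can write $K^*=T_\rho R$ with $R$ a contraction in $L^2$, so (H1) gives $\|K^*\varphi\|_q\le\|\varphi\|_2$ for all $\varphi$. We pass to entropy as in~\cite{AG}. With $\tilde f=Kf$, Jensen's inequality and~\eqref{eq:var} give
\[
\Ent\tilde f=\E[f\,K^*\log\tilde f]\le\frac2q\,\E\Big[f\log\big(K^*\tilde f^{1/2}\big)^q\Big]\le\frac2q\Big(\Ent f+\log\big\|K^*\tilde f^{1/2}\big\|_q^q\Big).
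\]
The last logarithm is at most $0$, and $2/q\le2\rho^2/\pi_{\min}$.

\emph{Symmetric two-state case.} It suffices to treat each operation separately. Substitution is covered by (H3). Let $m=M+1$, and let $\E_i$ average out coordinate $i$. For a deletion from length $m$, convexity and Han's inequality give
\[
\Ent J^*f\le\frac1m\sum_{i=1}^m\Ent\E_if\le\frac{m-1}m\Ent f.
\]

For an insertion into length $M$, we may assume $m\ge2$. Put $\tilde f=Jf$, $p=m/(m-1)$ and $u=\tilde f^{p/2}$. Let $u^i$ be the function $u$ with its $i$th argument flipped. Since $f_{(i)}$ is invariant under this flip and $\Ent f_{(i)}=\Ent f$, inequality~\eqref{eq:var} and the concavity of the logarithm give
\[
p\Ent\tilde f=\frac1m\sum_{i=1}^m\E\big[f_{(i)}\log(u\,u^i)\big]\le\Ent f+\log\Big(\frac1m\sum_{i=1}^m\E[u\,u^i]\Big).
\]
In terms of the Fourier--Walsh coefficients of $u$, Bernoulli's inequality and (H2) give
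\[
\frac1m\sum_{i=1}^m\E[u\,u^i]=\sum_V\Big(1-\frac{2|V|}m\Big)\hat u(V)^2\le\sum_V\Big(1-\frac2m\Big)^{|V|}\hat u(V)^2\le\|u\|_{2-2/m}^2.
\]
The right side equals $1$, because $u^{2-2/m}=\tilde f$. Therefore $\Ent Jf\le\frac{m-1}m\Ent f$.
\end{proof}

The factor $\rho_\Lambda^2$ can be averaged exactly.

\begin{lemma}\label{L:average}
For $M\ge1$, we have $\E[\rho_\Lambda^2\mid N_0=M]=e^{-\beta t}$. Moreover, $\E[\rho_\Lambda^2N_t\mid N_0=1]\le(1+\lambda t)e^{-\beta t}$.
\end{lemma}

\begin{proof}
A path that reaches $0$ has $\rho_\Lambda=0$. The density of any other path is the product of its jump rates times $\exp(-\int_0^t[\lambda(N_s+1)+\mu N_s]\,ds)$. Multiplication by $e^{2\nu t}\rho_\Lambda^2$ changes the jump rates out of state $j$ from $\lambda(j+1)$ and $\mu j$ to $\lambda j$ and $\mu(j-1)$. The new rates are those of the length chain shifted up by one, and their sum is smaller by $\lambda+\mu$. Hence for every $\varphi\ge0$,
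\[
\E[\rho_\Lambda^2\,\varphi(N_t)\mid N_0=M]=e^{-\beta t}\,\E[\varphi(1+N_t)\mid N_0=M-1].
\]
Take $\varphi=1$ for the first claim. For the second, take $\varphi(j)=j$ and use $\E[N_t\mid N_0=0]=b\le\lambda t$.
\end{proof}

\bigskip

\noindent{\bf Step 4. Distance estimation.}
Our sketches are built from the block statistics of~\cite{DR}. Choose $\psi:\cA\to\mathbb R$ with $Q\psi=-\nu\psi$ and $\E_\pi\psi^2=1$; then $\E_\pi\psi=0$. Fix a number $m$ of blocks. For $x\in\cA^M$ and $1\le j\le m$, let
\[
Z_j(x)=\sqrt{\frac mM}\sum_{(j-1)M/m<i\le jM/m}\psi(x_i),
\]
with $Z_j(x)=0$ if $M=0$.

\begin{lemma}\label{L:clt}
Fix $m$ and a finite tree with path metric $d$. As $\lambda\nearrow\mu$, the variables $Z_j(X_v)$, for leaves $v$ and $j\le m$, converge jointly in law to centered Gaussians $Z_{j,v}$ with
\[
\E[Z_{j,u}Z_{j',v}]=\mathbf 1\{j=j'\}\,e^{-\kappa d(u,v)}.
\]
\end{lemma}

\begin{proof}
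Condition on the times and positions of all indels. The letters then fall into independent homology classes, each with at most one letter per leaf. A class present at both $u$ and $v$ has $\psi$-covariance $e^{-\nu d(u,v)}$. All lengths tend to infinity in probability and $\psi$ is bounded. By Lindeberg's theorem, it therefore suffices to show that the conditional covariances converge in probability.

Let $w$ be the most recent common ancestor of $u$ and $v$. The letters of $X_w$ have i.i.d.\ family sizes in $X_u$, with mean tending to $1$ and bounded variance. The family size of the immortal link has bounded mean. By Kolmogorov's maximal inequality, the descendants of the immortal link and of the first $i$ letters number $i+o(N_w)$, uniformly in $i\le N_w$, in probability. The same holds for $v$. Each letter of $X_w$ survives to both leaves independently with probability $e^{-\mu d(u,v)}$. So $N_u/N_w\to1$ and $N_v/N_w\to1$, and the number of classes shared by block $j$ of $X_u$ and block $j'$ of $X_v$ is
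\[
\big(\mathbf 1\{j=j'\}\,e^{-\mu d(u,v)}/m+o(1)\big)N_w
\]
in probability. This gives the stated covariances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:distance}]
Let $S=(N_0,F(X_0))$, which has finite entropy. Given $\Lambda$, the letters of $X_t$ are i.i.d.\ $\pi$. Thus
\[
I(t)=I(N_0;N_t)+I(F(X_0);X_t\mid N_0).
\]
Since $X_0$ and $\Lambda$ are independent given $N_0$, the last term is at most $I(F(X_0);X_t\mid\Lambda)$. Apply Lemma~\ref{L:contract} to the density of $X_0$ given $S$. For each $N_0\ge1$, this density has average entropy at most $B\log2$, and for $N_0=0$ it has entropy $0$. By Lemma~\ref{L:average}, the last term lies in $[0,C_\pi Be^{-\beta t}]$. Together with Lemma~\ref{L:length}, this gives for $0<s<t$
\begin{equation}\label{eq:loss}
\limsup_{\lambda\nearrow\mu}\,\sup_F\,[I(s)-I(t)]\le\tfrac12+\tfrac12\log(t/s)+C_\pi Be^{-2\kappa s}.
\end{equation}

Part (i) follows from~\eqref{eq:gen1} and~\eqref{eq:loss}, since $\frac12e^{-1/2}>\frac14$.

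For (ii), put $w=t\wedge1$ and apply~\eqref{eq:gen2} with $(t_0,t_1,t_2)=(t-w/2,\,t,\,t')$. The logarithm there is $\log(1+2\varepsilon)\le2\varepsilon$. Since $t_2/t_0\le4$, inequality~\eqref{eq:loss} bounds the limiting value of $I(t_0)-I(t_2)$ by $2+C_\pi e^\kappa Be^{-2\kappa t}$. This proves (ii).

For (iii), we may assume $B\ge1$. We use $m=B$ blocks and a periodic one-bit quantizer, as in~\cite{Bou}. The seed consists of independent uniform variables $U_1,\dots,U_B$ on $[0,1]$. Bit $j$ of $F(x)$ records whether the fractional part of $Z_j(x)/\sqrt w+U_j$ is less than $\frac12$. If the two values of $Z_j/\sqrt w$ differ by $z$, the two bits agree with probability
\[
1-2\operatorname{dist}(z,\mathbb Z)=\frac12+\frac4{\pi^2}\sum_{r\ge1\text{ odd}}\frac{\cos(2\pi rz)}{r^2}.
\]
This function is continuous. By Lemma~\ref{L:clt}, at distance $s$ the $B$ agreement indicators converge in law to i.i.d.\ Bernoulli variables with mean
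\[
p(s)=\frac12+\frac4{\pi^2}\sum_{r\ge1\text{ odd}}\frac1{r^2}\exp\Big(-\frac{4\pi^2r^2(1-e^{-\kappa s})}w\Big).
\]
Every term of the sum decreases in $s$. For $s\in[t,t+w]$, we have $1-e^{-\kappa s}\le(1\vee2\kappa)w$ and $e^{-\kappa s}\ge e^{-\kappa}e^{-\kappa t}$. Differentiating the term $r=1$ therefore gives $p(t)-p(t')\ge c'\varepsilon e^{-\kappa t}$, where $c'>0$ depends only on $\kappa$. The test compares the fraction of agreements with $\frac12(p(t)+p(t'))$. Hoeffding's inequality gives (iii).
\end{proof}

\bigskip

\noindent{\bf Step 5a. From the sketches up to the root.}
In Steps 5 and 6 the model is symmetric with two states, which we call $\pm1$. Constants may depend on $\mu,\nu,g$. Put $\alpha=2e^{-\beta g}$. The next two lemmas concern a complete binary tree of depth $h\ge1$, with edge length $g$ and root $o$. The first follows the information recursion of~\cite{EKPS}. It needs the constant $C_\pi=1$, because Lemma~\ref{L:contract} is applied once per level.

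\begin{lemma}\label{L:up}
Let $X_o$ be uniform on $\{\pm1\}^M$.
\begin{enumerate}
\item[(a)] If $D$ lists the lengths and $B$-bit sketches of the leaves, then $I(X_o;D)\le\alpha^hB$.
\item[(b)] If $M=1$ and $D$ lists the full leaf sequences, then $I(X_o;D)\le\alpha^h(1+\lambda hg)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $M\ge1$. Condition on the length paths along all edges. The sequences still form a Markov process on the tree, and each is uniform. Let $D_v$ be the data from the leaves below $v$, and let $i_v$ be the conditional mutual information between $X_v$ and $D_v$.

Let $w$ be a child of $v$, and let $\Lambda$ be the length path from $v$ to $w$. The density of $X_v$ given $D_w$ is $K_\Lambda^*$ applied to the density of $X_w$ given $D_w$. By Lemma~\ref{L:contract} for the reversed path, the conditional information between $X_v$ and $D_w$ is at most $\rho_{vw}^2i_w$, where $\rho_{vw}=\rho_\Lambda$. The data below the two children $w,w'$ are independent given $X_v$, so
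\[
i_v\le\rho_{vw}^2\,i_w+\rho_{vw'}^2\,i_{w'}.
\]
The factors multiply along paths, and hence $i_o\le\sum_{\text{leaves }w}\rho_{ow}^2i_w$. At a leaf, $i_w\le B$ in case (a) and $i_w\le N_w$ in case (b). The length paths are independent of $X_o$, so $I(X_o;D)\le\E\,i_o$. Lemma~\ref{L:average} completes the proof.
\end{proof}

\bigskip

\noindent{\bf Step 5b. From the root down to the leaves.}
For a density $f$ on $\{\pm1\}^M$, let $\mathcal Q_f$ be the joint law of the full leaf sequences when $X_o$ has density $f$.

\begin{lemma}\label{L:down}
There is a constant $C$ such that, for each $h$ and all $\lambda$ close enough to $\mu$,
\[
\|\mathcal Q_f-\mathcal Q_1\|_{TV}^2\le Ch^3\alpha^h\Ent f\qquad\text{for all }M\text{ and }f.
\]
\end{lemma}

\begin{proof}
Let $\tau=hg$ and $k=1+\lceil(\mu+2\kappa)\tau(2+\mu\tau)\rceil$, so that $k=O(h^2)$. For $0\le j\le k$, let $f^j$ be obtained from $f$ by averaging out all coordinates congruent to $1,\dots,j$ modulo $k$. Then $f^0=f$ and $f^k=1$. The relative entropy of $f^{j-1}$ with respect to $f^j$ is $d_j=\Ent f^{j-1}-\Ent f^j$. We will show that
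\begin{equation}\label{eq:hybrid}
\KL(\mathcal Q_{f^{j-1}}\|\mathcal Q_{f^j})\le\eta\,d_j,\qquad\text{where }\eta=(5+4\mu\tau)\alpha^h.
\end{equation}
The lemma follows, since the triangle, Pinsker and Cauchy--Schwarz inequalities then give
\[
\|\mathcal Q_f-\mathcal Q_1\|_{TV}\le\sum_{j=1}^k\sqrt{\eta d_j/2}\le\sqrt{k\eta\Ent f/2}.
\]

\emph{Cutting the sequence into pieces.} Fix $j$, and call the root letters in positions congruent to $j$ \emph{marked}. We may assume there is at least one. Each marked letter starts a \emph{cell}. The runs of unmarked letters are \emph{spacers}. The spacers between cells start with $k-1$ letters, and there is a possibly empty spacer at each end.

Writing $\mathsf a$ for a letter and $\circ$ for a gap, we assign gaps to a piece with $r$ letters as follows:
\[
\begin{array}{ll}
\text{left end spacer: }(\circ\,\mathsf a)^r,&\text{cell: }\circ(\mathsf a\,\circ)^r,\\[2pt]
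\text{right end spacer: }(\mathsf a\,\circ)^r,\qquad&\text{nonempty interior spacer: }\mathsf a(\circ\,\mathsf a)^{r-1}.
\end{array}
\]
An empty spacer has no gaps, so it stays empty. Wherever on the tree an interior spacer is empty, the cell to its right has the form $(\mathsf a\,\circ)^r$ instead. Within each piece, letters are substituted and deleted, and gaps receive insertions, at the usual rates.

In the concatenation of the pieces, gaps and letters always alternate, with a gap at each end. So the concatenation is a TKF91 process. The spacers evolve autonomously. Given their full history $\Sigma$, including their root letters, the cells evolve independently from their root letters.

Call a cell \emph{bad} if the spacer on its left is interior and becomes empty somewhere on the tree, and \emph{good} otherwise. This event is independent of the root letters. Given $\Sigma$, a good cell is exactly a TKF91 process started from one letter.

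\emph{Bad cells are rare.} Follow an interior spacer along one path from the root to a leaf. If it also owned the gap after its last letter, it would consist of $k-1$ independent families. It would then be empty at time $\tau$ with probability $G_\tau(0)^{k-1}$. The two processes can be coupled to agree when an independent Poisson clock of rate $\lambda$ does not ring by time $\tau$. So the spacer is empty at the leaf with probability at most $e^{\lambda\tau}G_\tau(0)^{k-1}$.

By~\eqref{eq:pgf}, $G_\tau(0)\to1-1/(1+\mu\tau)$, so $G_\tau(0)\le e^{-1/(2+\mu\tau)}$ for $\lambda$ near $\mu$. A union bound over the leaves and the choice of $k$ give
\begin{equation}\label{eq:bad}
\P(\text{a given cell is bad})\le2^he^{-2\kappa\tau}\le\alpha^h.
\end{equation}

\emph{One good cell.} Let $\phi(z)$ be the relative entropy of a sign with mean $z$ with respect to a uniform sign. Then $\phi(z)\ge z^2/2$. Start a good cell from a uniform letter $x$, let $y$ be its list of leaf sequences, and put $\zeta(y)=\E[x\mid y]$. Giving $x$ mean $z$ multiplies the law of $y$ by $1+z\zeta(y)$. Relative entropy is at most $\chi^2$-divergence, so the relative entropy of the new law with respect to the old one is at most
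\begin{equation}\label{eq:cell}
z^2\,\E\zeta^2\le4\phi(z)\,\E\phi(\zeta)=4\phi(z)I(x;y)\le4(1+\mu\tau)\alpha^h\phi(z).
\end{equation}
The last step is Lemma~\ref{L:up}(b). For a bad cell, data processing gives the bound $\phi(z)$.

\emph{All cells.} Let $x_1,x_2,\dots$ be the marked letters, and let $y_1,y_2,\dots$ be the lists of leaf sequences of their cells. The full leaf sequences are a function of $\Sigma$ and the $y_i$. The history $\Sigma$ has the same law under $f^{j-1}$ and $f^j$. Under $f^j$ and given $\Sigma$, the $x_i$ are i.i.d.\ uniform and the $y_i$ are independent.

Under $f^{j-1}$, let $z_i$ be the mean of $x_i$ given the unmarked root letters and $x_{<i}$. It is also the mean of $x_i$ given $(\Sigma,x_{<i},y_{<i})$. The chain rule gives $\sum_i\E\phi(z_i)=d_j$.

Now expand the relative entropy of $(\Sigma,y_1,y_2,\dots)$ by the chain rule. By convexity, the term of $y_i$ can only increase if its law under $f^{j-1}$ is also conditioned on $x_{<i}$. By~\eqref{eq:cell}, that term is then at most
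\[
\E\Big[\big(4(1+\mu\tau)\alpha^h+\mathbf 1\{\text{cell }i\text{ is bad}\}\big)\phi(z_i)\Big]\le\eta\,\E\phi(z_i).
\]
Here we used~\eqref{eq:bad} and the independence of badness from the root letters. Summing over $i$ proves~\eqref{eq:hybrid}.
\end{proof}

\bigskip

\noindent{\bf Step 6. Tree estimation.}
Let $\theta=e^{-\kappa g}$. As $\lambda\nearrow\mu$, we have $\alpha\to\alpha_0:=2\theta^2=2^{1-g/g^*}$. Note that $\alpha_0^{-2h}=n^{2(g/g^*-1)}$.

\begin{proof}[Proof of Theorem~\ref{T:tree}: lower bounds]
Fix $3\le\ell\le h$ and put $r=2^\ell$. Split the labels into $r$ equal groups, and fix a labeled subtree of depth $h-\ell$ on each group. Attach these subtrees to the vertices at depth $\ell$ by a uniform random bijection $\omega$. The resulting tree is uniform on a set of size $r!/2^{r-1}$, whose logarithm is at least $r(\ell\log2-2)$. Let $X^{(a)}$ be the sequence at the root of subtree $a$. Let $N^{(a)}$ be its length, and put $\vec N=(N^{(a)})_{a\le r}$.

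We first bound what these lengths reveal. Whatever $\omega$ is, $(N_o,N^{(a)})$ has the law of $(N_0,N_{\ell g})$. Given $\omega$ and all lengths at depths less than $\ell$, the $N^{(a)}$ are independent, and each is one edge away from a known length. Since $\omega$ is independent of $N_o$,
\[
I(\omega;\vec N)\le H(\vec N\mid N_o)-H(\vec N\mid N_o,\omega)\le r\big[H(N_{\ell g}\mid N_0)-H(N_g\mid N_0)\big].
\]
Lemma~\ref{L:length} yields
\begin{equation}\label{eq:fano}
\limsup_{\lambda\nearrow\mu}I(\omega;\vec N)\le\tfrac r2(1+\log\ell).
\end{equation}

Take $\ell=h$. The sketches add at most $nB\log2$ to~\eqref{eq:fano}. By Fano's inequality, the limiting probability of success is at most
\[
\frac{\frac12(1+\log h)+B\log2+1/n}{h\log2-2}.
\]
This proves $B^*(n)\ge c\log n$ for large $n$, for every $g$.

Now let $g>g^*$. By~\eqref{eq:fano} and Fano's inequality, we can fix an absolute constant $\ell$ such that every estimator based on $\vec N$ has limiting success probability at most $1/3$. Let $h>\ell$, and let $D^{(a)}$ be the reports from subtree $a$. We modify the process in $r$ steps. At step $a$, we start subtree $a$ from a fresh uniform sequence of length $N^{(a)}$ in place of $X^{(a)}$. After the last step, the reports are independent of $\omega$ given $\vec N$. The limiting success probability is then at most $1/3$.

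To bound the effect of step $a$, fix $\omega$ and consider the process just before that step. Let $W=(\vec N,(D^{(b)})_{b\ne a})$, and let $f_W$ be the density of $X^{(a)}$ given $W$. Given $\vec N$, the starting sequence of each subtree is uniform, and the $D^{(b)}$ are obtained from these sequences through independent channels. Data processing and Lemma~\ref{L:up}(a) give
\[
\E\Ent f_W=I\big(X^{(a)};(D^{(b)})_{b\ne a}\mid\vec N\big)\le r\alpha^{h-\ell}B.
\]
Step $a$ leaves the law of $W$ unchanged. It changes the conditional law of the leaves of subtree $a$ from $\mathcal Q_{f_W}$ to $\mathcal Q_1$. By Lemma~\ref{L:down} and Jensen's inequality, the law of all the reports moves by at most
\[
\sqrt{Ch^3\alpha^{h-\ell}\cdot r\alpha^{h-\ell}B}
\]
in total variation. A limiting success probability of $2/3$ therefore requires
\[
r^{3/2}\alpha_0^{h-\ell}\sqrt{Ch^3B}\ge1/3.
\]
Since $\ell$ is constant, this gives $B\ge c\,\alpha_0^{-2h}/h^3$.
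\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:tree}: upper bounds]
We average over clades level by level, as in~\cite{Roch,GZ}. Each leaf $v$ computes $\widehat Z_{j,v}=\lfloor Z_j(X_v)+U_{j,v}\rfloor$ for $j\le m$, where the $U_{j,v}$ are independent and uniform on $[0,1]$. Given the sequences, the rounding errors are independent, centered and at most $1$ in absolute value. Each integer $z$ is written with $|z|+2$ bits in a unary prefix code. The sketch is the concatenation of these codes, padded or truncated to $B=5m$ bits.

The law of the rounded values depends continuously on the block sums. By Lemma~\ref{L:clt}, we may replace the block sums by their Gaussian limits. Truncation at $v$ requires $\sum_j|Z_{j,v}|>2m$, which has probability at most $e^{-m/2}$.

For a vertex $v$ with $2^k$ leaves below it, put
\[
A_{j,v}=(2\theta)^{-k}\sum_{\text{leaves }w\text{ below }v}\widehat Z_{j,w}.
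\]
If $u\ne v$ are at the same level and are $s$ edges apart, then $\E[A_{j,u}A_{j,v}]=\theta^s$. This equals $\theta^2$ for siblings and is at most $\theta^4$ otherwise. The Gaussian part of $A_{j,v}$ has variance
\[
\alpha_0^{-k}\Big(1+\frac12\sum_{i=1}^k\alpha_0^i\Big)\le V_k:=\sum_{i=0}^k\alpha_0^{-i}.
\]
The rounding part is conditionally sub-Gaussian with variance proxy at most $\alpha_0^{-k}\le V_k$. Hence $A_{j,u}A_{j,v}$ is sub-exponential with norm $O(V_k)$. These products are independent over $j$. By Bernstein's inequality~\cite[Chapter 2]{Ver}, their average differs from its mean by $(\theta^2-\theta^4)/2$ or more with probability at most $2\exp(-cm/V_k^2)$.

The estimator starts from the leaves. Having found the clades of size $2^k$, it joins two of them when the average of their products exceeds $(\theta^2+\theta^4)/2$. By induction on $k$, it is correct unless a sketch is truncated or some pair of true clades has a deviation as above. The probability of failure is thus at most
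\[
ne^{-m/2}+\sum_{k=0}^{h-1}4^{h-k}\exp(-cm/V_k^2).
\]
If $g<g^*$, then $V_k$ is bounded, and $m=\lceil C\log n\rceil$ makes this less than $1/3$. If $g>g^*$, then $V_k\le\alpha_0^{-k}/(1-\alpha_0)$. With $m=\lceil C\alpha_0^{-2h}\rceil$, the sum is at most
\[
\sum_{i\ge1}4^i\exp\big(-cC(1-\alpha_0)^2\alpha_0^{-2i}\big).
\]
For large $C$ and $n$, the probability of failure is again less than $1/3$.
\end{proof}

\end{document}
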